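\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb, amsfonts}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\da}{DA}
\DeclareMathOperator{\eada}{EADA}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\WD}{W^{\da}}

\usepackage[margin=1.25in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title{Rawlsian equity and the worst-off agent:\\ a sharp factor of two in large log-concave markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rawlsian equity, introduced by Ekici, Ertemel, and Yenmez, settles a dispute over an object in favor of the agent who ranks it lower. We show that this pairwise criterion approximately achieves the global Rawlsian objective. Consider a large market with $n$ agents, $n$ objects, and truthful reports, where utilities are arbitrary common values plus i.i.d.\ log-concave shocks. The expected worst rank in the agent-optimal Rawlsian equitable allocation is then at most $2+o(1)$ times that of a maximin allocation. The constant is sharp, and no criterion that decides every dispute pairwise on the basis of ranks and identities has a smaller one. Fixed priorities, and priorities that reward ranking an object highly, lose a factor of order at least $\log n$ even under uniform preferences. We also show that, for $n\geq3$, the agent-optimal Rawlsian equitable rule is not obviously manipulable exactly when the same agent comes first in every tie-breaking order.
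\end{abstract}

\section{Introduction}

An allocation is hardest to defend to the person who fares worst under it. Picture a housing cooperative that has just distributed its apartments, and a family that has received its fortieth choice. The cooperative can offer the family two kinds of explanation. It can say that under any other allocation somebody would have done at least as badly. Or it can go through the thirty-nine apartments that the family prefers and show that each went to a family with a better claim. The first explanation is the one that \citet{rawls:71} would ask for, but the family can hardly check it. The second is easy to check, but it is not clear that it has anything to do with the first.

\citet{eey:26} propose an explanation of the second kind. Under their notion of \emph{Rawlsian equity}, the better claim to an object belongs to the agent who ranks it lower, and equal claims are settled by a tie-breaking order. They show that deferred acceptance, run with these claims as priorities, finds the Rawlsian equitable allocation that all agents like best. They motivate the notion as a local substitute for the leximin criterion, but their results do not say how the worst-off agent fares under it. There is room for doubt. An agent can lose her first choice precisely because it is her first choice, and we give a profile at which Rawlsian equity sends someone to one of her last two choices although everyone could have had one of her first two.

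We show that, in a standard model of correlated preferences, the local criterion does protect the worst-off agent. There are $n$ agents and $n$ objects, and reports are truthful. An agent's utility for an object is the object's common value plus an i.i.d.\ shock with a log-concave density. This includes the logit and probit models. The common values are unrestricted, so the model ranges from independent uniform preferences to identical ones. Call the smallest achievable worst rank the \emph{maximin rank}. Depending on the market, its order can be anywhere between $\log n$ and $n$. Our main result is that the expected worst rank in the agent-optimal Rawlsian equitable allocation is at most $2+o(1)$ times the expected maximin rank, uniformly over all these markets (Theorem~\ref{thm:main}). A corresponding bound holds for the whole distribution of the worst rank. The rule uses no information about the common values or the shocks.

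No other criterion of the same kind has a better guarantee. \citet{eey:26} place their notion in the class of decisive rank-local objection systems, which name a winner of each dispute using only the object, the two agents, and the two ranks. We construct a sequence of logit markets in which, for every system in this class, with high probability every fair allocation has a worst rank of at least $2-o(1)$ times the maximin rank (Theorem~\ref{thm:sharp}). Thus two is the exact price of deciding every dispute pairwise, and Rawlsian equity pays no more than that price.

Compensation is what makes a constant factor possible. Suppose that priorities are fixed, or that they depend on ranks in such a way that ranking an object higher never lowers an agent's priority, as in the Boston mechanism. Then, under uniform preferences, the expected worst rank is at least of order $\log^2 n$, whereas the maximin rank is of order $\log n$ (Theorem~\ref{thm:monotone}).

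These comparisons assume truthful reports, and Rawlsian equity is incompatible with strategy-proofness in general. \citet{eey:26} ask whether some Rawlsian equitable rule at least avoids the obvious manipulations of \citet{troyan/morrill:20}. The answer is yes. For $n\geq 3$, the rule that we study avoids them if and only if one agent comes first in every tie-breaking order, as happens when ties are broken by a single lottery (Proposition~\ref{prop:nom}).

The maximin objective itself is studied by \citet{afacan/dur:24} for deterministic allocations and by \citet{demeulemeester/pereyra:26} for lotteries. The latter show that the expected maximin rank is at most $\ln n+O(1)$ under uniform preferences. \citet{galichon:23} and \citet{ortega/klein:23} emphasize that stable allocations can be very bad for the worst-off agent. Our results show that a suitable choice of report-dependent priorities largely removes this conflict in log-concave markets.

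The closest probabilistic antecedent comes from computer science. With uniform preferences, deferred acceptance under Rawlsian claims is essentially the Robin Hood hashing algorithm of \citet{celis:85}, in which a contested cell goes to the key that has probed more cells. They show that the expected longest probe sequence in a full table is of order $\log n$. The order of magnitude in the uniform case of Theorem~\ref{thm:main} is therefore theirs; see also \citet{devroye:04} and \citet{poblete/viola:16}. \citet{los:23} obtain tight bounds for a related load-balancing process when sampling probabilities are within constant factors of uniform. In our setting, popularity can differ without bound, agents use up the popular objects as they go down their lists, and the benchmark is the optimum of the market at hand.

In random matching markets, the link between deferred acceptance and coupon collecting goes back to \citet{wilson:72}. \citet{pittel:92} shows that the worst rank is of order $\log^2 n$ when priorities are uniformly random. Theorem~\ref{thm:monotone} extends the lower bound, up to a constant, to every priority profile and to priorities that reward eagerness, whose incentive properties are studied by \citet{eguchi:26}. \citet{ashlagi:21} and \citet{ashlagi:23} describe ranks in logit markets with bounded differences in popularity and with priorities that do not depend on reports. We borrow two devices from earlier work: the hazard construction of \citet{norros:86} and \citet{shaked/shanthikumar:87}, and the comparison of a held object with more popular free ones from \citet{immorlica/mahdian:05}.

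\section{The model}

\subsection{Preliminaries}

Let $N$ be a set of $n$ agents and $O$ a set of $n$ objects. Each agent $i$ has a strict ranking $P_i$ of $O$, and $\rank(P_i,o)$ is the position of $o$ in that ranking, with $1$ the best. An \textbf{allocation} is a bijection $\mu:N\to O$. Given a profile $P=(P_i)_{i\in N}$, the \textbf{assigned rank} of agent $i$ is $\rank(P_i,\mu(i))$. The \textbf{worst rank} of $\mu$ and the \textbf{maximin rank} of $P$ are
\[
W(\mu)=\max_{i\in N}\rank(P_i,\mu(i)),\qquad W^*=\min_\mu W(\mu).
\]

\subsection{Rawlsian equity and objection systems}

The notions in this subsection are due to \citet{eey:26}. A \textbf{rank-local objection system} $\kappa$ specifies a number $\kappa_o^{ij}(k,\ell)\in\{0,1\}$ for each object $o$, distinct agents $i,j$, and ranks $k,\ell$. The value $1$ means that $i$'s objection to $j$ holding $o$ is upheld when $o$ is $i$'s $k$th choice and $j$'s $\ell$th choice. An allocation is \textbf{fair} under $\kappa$ if no agent prefers another agent's object to her own and has an upheld objection against its holder. The system is \textbf{decisive} if $\kappa_o^{ij}(k,\ell)+\kappa_o^{ji}(\ell,k)=1$ always holds. We write $W^\kappa$ for the smallest worst rank among the fair allocations, with $W^\kappa=\infty$ if there are none.

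\begin{definition}[Rawlsian equity]
A \textbf{tie-breaking profile} $\pi$ gives a strict order $\pi_o$ of the agents for each object $o$. The Rawlsian system sets $\kappa_o^{ij}(k,\ell)=1$ if and only if $k>\ell$, or $k=\ell$ and $i$ precedes $j$ in $\pi_o$. Its fair allocations are \textbf{Rawlsian equitable}.
\end{definition}

Every decisive system defines a \textbf{proposal procedure}. At each step, one agent who holds no object proposes to her best object among those that have not rejected her. A vacant object accepts her. An occupied object compares her with its holder, keeps the one whose objection against the other would be upheld, and rejects the other. The procedure ends when the last vacant object receives a proposal.

When $\kappa$ induces a linear order of the agents at each object, this is deferred acceptance. Its outcome then does not depend on the order of proposals, and every agent weakly prefers it to every fair allocation \citep{gale/shapley:62,mcvitie/wilson:71}. This is the case for the Rawlsian system. We denote its outcome, the agent-optimal Rawlsian equitable allocation, by $\da(P)$, and we write $\WD=W(\da(P))$.

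\subsection{Log-concave markets}

\begin{definition}[Log-concave market]
A \textbf{log-concave market} consists of common values $(v_o)_{o\in O}\in\mathbb{R}^n$ and a log-concave probability density on $\mathbb{R}$. Agent $i$ ranks the objects in decreasing order of $u_{io}=v_o+\xi_{io}$, where the shocks $\xi_{io}$ are independent draws from that density.
\end{definition}

Normal, uniform, logistic, exponential, and Gumbel shocks all qualify. Both the common values and the density may depend on $n$. Equal common values give the \textbf{uniform market}, in which rankings are independent and uniformly random. Standard Gumbel shocks give a \textbf{logit market}, in which each agent lists the objects by sampling without replacement with weights $w_o=e^{v_o}$.

Objection systems and tie-breaking profiles are arbitrary but fixed before preferences are drawn. An event holds \textbf{with high probability} if its probability tends to one as $n\to\infty$.

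\section{Results}

\subsection{A guarantee for the worst-off agent}

No decisive system offers a useful guarantee at every profile. Let $n\geq4$, pick objects $a$ and $z$, and name two agents $1$ and $2$ so that $\kappa_a^{12}(1,1)=1$. Agent $1$ ranks $a$ first and $z$ second. Agent $2$ ranks $a$ first and $z$ last. The others have distinct first choices and rank $a$ and $z$ in their last two positions. Then $W^*=2$. Any allocation with $W(\mu)\leq n-2$ gives $a$ to agent $2$ and $z$ to agent $1$, whose objection is upheld. Hence $W^\kappa\geq n-1$.

In log-concave markets, the picture is very different.

\begin{theorem}[Maximin guarantee]\label{thm:main}
For every $\eps>0$ there is $n_0$ such that, in every log-concave market with $n\geq n_0$ and for every tie-breaking profile,
\begin{enumerate}
\item[(a)] $\Pr[\WD\leq(2+\eps)k]\geq\Pr[W^*\leq k]-\eps$ for every $k>0$, and
\item[(b)] $\E[\WD]\leq(2+\eps)\,\E[W^*]$.
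\end{enumerate}
\end{theorem}

The proofs of the three theorems are in the Appendix.

Part (a) compares distributions. In particular, if with high probability it is possible to give everyone one of her top $k$ choices, then with high probability $\da$ gives everyone one of her top $(2+\eps)k$ choices.

The proof starts from an immediate consequence of Rawlsian equity:
\begin{equation}\label{eq:basic}
\begin{minipage}{0.82\textwidth}
if an agent's assigned rank is at least $k$, then the holder of her $k$th choice also has assigned rank at least $k$.
\end{minipage}
\end{equation}
Misfortune is therefore shared. Let $K$ be a depth by which every object is likely to appear in someone's list, and suppose for now that $K$ is small relative to $n$. If a small but fixed fraction of the agents go somewhat beyond depth $K$, then \eqref{eq:basic} forces nearly all agents beyond $K$. But by then every object would have received a proposal, and the procedure would have ended. So few agents go much beyond $K$. Those who do have stronger claims than almost everyone else, and about $K$ further proposals are enough to place all of them. These two stretches of length $K$ account for the factor of two. Log-concavity ensures that rarely listed objects do not become rarer further down the lists. When $K$ is proportional to $n$, many agents settle early on popular objects, and a separate argument shows that the others find the remaining objects correspondingly faster.

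\citet{eey:26} also study the efficiency-adjusted rule $\eada$ of \citet{kesten:10}, which selects their Rawlsian efficient allocation. It is Pareto efficient, and every agent weakly prefers $\eada(P)$ to $\da(P)$. It therefore inherits the guarantee.

\begin{corollary}[Guarantee for EADA]
Theorem~\ref{thm:main} holds with $W(\eada(P))$ in place of $\WD$.
\end{corollary}

\subsection{Optimality among objection systems}

The factor of two cannot be lowered, even by a designer who knows the market and tailors the objection system to it.

\begin{theorem}[Optimality of the factor two]\label{thm:sharp}
Consider the logit market in which $\lceil\ln^3n\rceil$ objects have weight $1/\lceil\ln^3n\rceil$ and the others have weight $1/(n\ln n)$. For every $\eps\in(0,1)$ and every sequence of decisive rank-local objection systems $\kappa$, with high probability
\[
W^*\leq(1+\eps)\ln^2n\qquad\text{and}\qquad W^\kappa\geq(2-\eps)\ln^2n.
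\]
Moreover, $\E[W^*]\leq(1+\eps)\ln^2n$ for large $n$.
\end{theorem}

In this market, the top of each list consists mostly of a few prized objects, and an ordinary object turns up about once in every $\ln n$ positions. To fill all the ordinary objects, many agents must be rejected at a depth close to $\ln^2n$. Some of them will see no further ordinary object for nearly $\ln^2n$ positions. A planner who reads entire lists can spare these agents. A system that looks only at the rank of the contested object cannot identify them.

Together, Theorems~\ref{thm:main} and~\ref{thm:sharp} show that Rawlsian equity has the best asymptotic guarantee over log-concave markets among all decisive rank-local objection systems. They do not assert that it is the only system with this guarantee, or that it is best in each individual market.

\subsection{The need for compensation}

\begin{definition}[Monotone priority system]
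An objection system $\kappa$ is a \textbf{monotone priority system} if each object $o$ has a strict linear order $\rhd_o$ on $N\times\{1,\ldots,n\}$ such that $(i,k)\rhd_o(i,k+1)$ for all $i$ and $k<n$, and $\kappa_o^{ij}(k,\ell)=1$ if and only if $(i,k)\rhd_o(j,\ell)$.
\end{definition}

Ordering the pairs first by agent gives fixed priorities, including serial dictatorship. Ordering them first by rank gives the Boston mechanism. Rules that deduct points from a score according to the rank lie in between.

\begin{theorem}[Loss without compensation]\label{thm:monotone}
For every $\eps>0$ there is $n_0$ such that, in the uniform market with $n\geq n_0$, every monotone priority system $\kappa$ satisfies
\[
\Pr[W^\kappa\leq R]\leq\frac{7R}{\ln^2n}+\eps\qquad\text{for every }R>0.
\]
\end{theorem}

Taking $R=(\ln^2n)/14$ gives $\E[W^\kappa]\geq(1/28-o(1))\ln^2n$. In the same market, $\E[W^*]\leq\ln n+O(1)$ \citep{demeulemeester/pereyra:26}. Hence every monotone priority system loses a factor of order at least $\log n$.

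\subsection{Incentives}

The \textbf{option set} of a report is the set of objects that the agent can receive with that report as the others' reports vary. A rule is \textbf{obviously manipulable} if, for some agent and some true ranking, a misreport has an option set whose best element, or whose worst element, is better than that of the truthful option set \citep{troyan/morrill:20}.

\begin{proposition}[Obvious manipulability]\label{prop:nom}
Let $n\geq3$. The rule $\da$ is not obviously manipulable if and only if the same agent comes first in $\pi_o$ for every object $o$.
\end{proposition}

\begin{proof}
Let agent $i$ report $o_1\succ\cdots\succ o_n$. We claim that her option set is $O\setminus\{o_n\}$ if she comes first in $\pi_{o_{n-1}}$, and $O$ otherwise.

For $2\leq k\leq n-1$, consider profiles of the following form. There are $k$ \emph{cyclic} agents, whose first $k$ choices are the $k$ cyclic shifts of $o_1,\ldots,o_k$. An \emph{extra} agent ranks these $k$ objects first, in some order, and then $o_{k+1}$. In the tie-breaking order of her $k$th choice, she comes after the cyclic agent who also ranks that object $k$th. The remaining agents have first choices $o_{k+2},\ldots,o_n$, one each.

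It is Rawlsian equitable to give the cyclic agents their $k$th choices, the extra agent $o_{k+1}$, and the others their first choices. By agent-optimality, the cyclic agents therefore fill $o_1,\ldots,o_k$ under $\da$. By \eqref{eq:basic}, the extra agent's $k$th choice goes to the cyclic agent who ranks it $k$th. That agent's $(k-1)$th choice goes to a different cyclic agent, who by \eqref{eq:basic} must rank it $k$th. Continuing around the cycle, every cyclic agent receives her $k$th choice.

Let $i$ be the cyclic agent with the unshifted order. Take any two other agents, make the one who is earlier in $\pi_{o_1}$ the cyclic agent who ranks $o_1$ in position $k$, and make the other an extra agent who does the same. Then $i$ receives $o_k$. She receives $o_1$ when all first choices are distinct. If she is not first in $\pi_{o_{n-1}}$, she can be the extra agent for $k=n-1$, and she receives $o_n$. If she is first in $\pi_{o_{n-1}}$ and receives $o_n$, then the holder of $o_{n-1}$ must rank it last. Two agents have then proposed to every object, which is impossible because the last object to be filled receives only one proposal. This proves the claim.

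Every option set thus omits at most one object, and the truthful one contains the agent's first choice. So an obvious manipulation exists exactly when some agent can exclude her true last choice by a misreport but not by the truth. If one agent is first in every order, the truth excludes her last choice, and nobody else can exclude anything. Otherwise, some agent is first in $\pi_a$ but not in $\pi_b$. Let $c$ be a third object. If her true ranking ends with $b\succ c$, then any report that ends with $a\succ c$ is an obvious manipulation.
\end{proof}

\section{Conclusion}

Rawlsian equity can be checked one pair of agents at a time. In large log-concave markets with truthful reports, its agent-optimal allocation also keeps the expected worst rank within an asymptotic factor of two of the optimum. No decisive rank-local objection system has a smaller factor, and no monotone priority system has a bounded one. This gives the notion a welfare foundation to go with its axiomatic one.

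Our analysis assumes unit capacities, equal numbers of agents and objects, and agents who are identical ex ante. It would be useful to know how the constant changes when agents differ systematically in their tastes. A single tie-breaking order rules out obvious manipulations but not all profitable ones, so it also remains to be seen how much of the guarantee survives in equilibrium.

\clearpage
\appendix

\section*{Appendix: Omitted proofs}

Throughout, we consider an arbitrary sequence of markets, tie-breaking profiles, and objection systems with $n\to\infty$, and inequalities are asserted for large $n$. Since the sequence is arbitrary, the resulting bounds are uniform. Implicit constants may depend on parameters that are held fixed along the sequence. In a proposal procedure, the next proposer is chosen on the basis of past proposals only, and we reveal each list one entry at a time, as its owner proposes.

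\subsection*{Proof of Theorem~\ref{thm:main}}

Label the objects $1,\ldots,n$ so that $v_1\leq\cdots\leq v_n$. We first represent each list as an order of arrival, on a time scale where one object is expected to arrive per unit of time. This is the only place where log-concavity is used.

\begin{lemma}[Arrival times]\label{lem:clock}
There are independent random variables $Y_{io}\in[0,n]$ such that, almost surely, $P_i$ lists the objects in increasing order of $Y_{io}$. The distribution function $p_o$ of $Y_{io}$ does not depend on $i$. With
\[
\Lambda_o(y)=-\ln(1-p_o(y))\in[0,\infty],\qquad g_o(y)=\min\{n\Lambda_o(y)/y,\,1\},
\]
the following hold.
\begin{enumerate}
\item[(a)] $\sum_op_o(y)=y$ for $y\in[0,n]$. In particular, each $p_o$ is Lipschitz.
\item[(b)] If $o<o'$, then $p_o\leq p_{o'}$, and $\Lambda_{o'}-\Lambda_o$ is nondecreasing where $\Lambda_{o'}$ is finite.
\item[(c)] $g_o$ is nondecreasing, and $n\Lambda_o(b)\geq n\Lambda_o(a)+g_o(b)(b-a)$ for $0\leq a<b<n$.
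\item[(d)] For $1\leq m\leq n$ and $0<a<b<n$,
\[
\Lambda_o(b)\geq\Lambda_o(a)+\frac{g_o(a)}{m}\sum_{j\leq m}\bigl(p_j(b)-p_j(a)\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ and $f$ be the distribution function and the density of $-\xi_{io}$. Put $y(t)=\sum_o\Phi(t+v_o)$ and $Y_{io}=y(-u_{io})$. The function $y$ is continuous and nondecreasing, and almost surely no $-u_{io}$ lies in an interval on which it is constant. So the order of arrival is $P_i$, and $p_o(y(t))=\Phi(t+v_o)$. This gives (a).

Define $I(p)=f(\Phi^{-1}(p))$ on $(0,1)$, and $I(0)=I(1)=0$. Its derivative $(\ln f)'(\Phi^{-1}(p))$ is nonincreasing, so $I$ is concave \citep[see][]{bobkov:96}. Hence $I(p)/p$ is nonincreasing and $I(p)/(1-p)$ is nondecreasing. Regard all quantities as functions of $t$, and let a dot denote the derivative in $t$. Almost everywhere, $\dot p_o=I(p_o)$, and $\dot\Lambda_o=I(p_o)/(1-p_o)$ where $p_o<1$. This gives (b).

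Suppose that $y>0$ and $p_o<1$. Let $\bar p$ be the average of $p_1,\ldots,p_m$, so that $\bar p\leq y/n$. If $p_o\geq\bar p$, then $\dot\Lambda_o\geq I(\bar p)/(1-\bar p)\geq I(\bar p)$. If $p_o<\bar p$, then
\[
\dot\Lambda_o\geq\frac{p_o}{1-p_o}\cdot\frac{I(\bar p)}{\bar p}\geq\frac{n\Lambda_o}{y}\,I(\bar p).
\]
In both cases, Jensen's inequality yields
\begin{equation}\label{eq:growth}
m\dot\Lambda_o\geq g_o\,mI(\bar p)\geq g_o\sum_{j\leq m}\dot p_j.
\end{equation}
For $m=n$, this says that $\Lambda_o/y$ has a nonnegative derivative where $g_o<1$. Since $g_o$ is continuous, it is nondecreasing. Integrating \eqref{eq:growth} now gives (d), which is trivial if $\Lambda_o(b)=\infty$. If $a>0$ and $g_o(a)=1$, the inequality in (c) is (d) with $m=n$. Otherwise it follows from $n\Lambda_o(a)\leq g_o(b)a$ and $n\Lambda_o(b)\geq g_o(b)b$.
\end{proof}

Let $Z_i(y)$ be the number of objects that have arrived for agent $i$ by time $y$. It is a sum of independent Bernoulli variables and has mean $y$. Given her arrivals up to a (stopping) time $y_0$, an object $o$ that has not yet arrived comes next with probability
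\begin{equation}\label{eq:next}
\int_{y_0}^n S(y)\,d\Lambda_o(y),
\end{equation}
where $S(y)$ is the conditional probability of no arrival in $(y_0,y]$ and the integral is over $\{S>0\}$. By Lemma~\ref{lem:clock}(b), among the objects that have not arrived, those with higher labels are at least as likely to come next.

The probability that every object arrives for at least one agent by time $K$ is
\[
q(K)=\prod_o\bigl(1-e^{-n\Lambda_o(K)}\bigr).
\]
We compare both $W^*$ and $\WD$ with this quantity.

\begin{lemma}[The benchmark]\label{lem:bench}
Fix $\gamma>0$, and let $k=k_n$ be integers such that $\Pr[W^*\leq k]$ is bounded away from zero. Then $k\geq(\ln n)/10$. If $K=(1+\gamma)k<n$, then $q(K)\geq\Pr[W^*\leq k]-o(1)$.
\end{lemma}

\begin{proof}
Let $k_0=\lfloor(\ln n)/10\rfloor$. At least half of the objects are among a given agent's top $k_0$ with probability at most $2k_0/n$. So the expected number of objects in nobody's top $k_0$ is at least $(n/2)(1-2k_0/n)^n\geq n^{3/4}$. Changing one list changes this number by at most $k_0$. By the bounded differences inequality, the number is positive with high probability, and then $W^*>k_0$. This proves the first assertion.

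If some object has arrived for nobody by time $K$, let $z$ be the lowest such label. We must show that the event that $z$ exists and $W^*\leq k$ has probability $o(1)$. On this event, $z$ is in the top $k$ of some agent $i$, who must be \emph{slow} in the sense that $Z_i(K)<k$. By the Chernoff bound, an agent is slow with probability at most $e^{-ck}$, where $c=c(\gamma)>0$. If $k\geq\ln^2n$, then with high probability nobody is slow.

Suppose that $k<\ln^2n$, and let $s=\lceil n/\ln n\rceil$. The numbers $x_j=e^{-n\Lambda_j(K)}$ are nonincreasing in $j$, so $\Pr[z=j]\leq(1-x_j)^{j-1}x_j\leq1/j$. Hence $\Pr[z>n-s]=o(1)$. Now condition on all arrivals up to time $K$, and suppose that $z\leq n-s$. By \eqref{eq:next}, each of a slow agent's remaining top $k$ positions is filled by $z$ with probability at most $1/(s-k)$. This case therefore contributes at most $ne^{-ck}k/(s-k)=o(1)$.
\end{proof}

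Let $\tau_i$ be the arrival time, for agent $i$, of the object that she receives under $\da$.

\begin{lemma}[Exposure]\label{lem:exposure}
For any constants $c_o\geq0$,
\[
\Pr\Bigl[\sum_i\Lambda_o(\tau_i)\geq c_o\text{ for every }o\Bigr]\leq1-\prod_o(1-e^{-c_o}).
\]
\end{lemma}

\begin{proof}
During the proposal procedure, let $y_i$ be the arrival time of the last object to which $i$ has proposed, with $y_i=0$ at the start. Call $\sum_i\Lambda_o(y_i)$ the \emph{exposure} of $o$. Given the history of proposals and their arrival times, the proposer's residuals $\Lambda_o(Y_{io})-\Lambda_o(y_i)$, over the objects that she has not tried, are independent standard exponentials. They determine her next proposal and its arrival time.

We may therefore generate the run as follows. Draw independent standard exponentials $E_o$ at the start. At each step, take the residual of each vacant object $o$ to be $E_o$ minus its current exposure, and draw the other residuals afresh. By induction and memorylessness, the residuals of the vacant objects are independent standard exponentials given the history. So the run has the correct law. In this construction, the exposure of $o$ equals $E_o$ just after its first proposal. The run ends with the first proposal to some object $z$, so $\sum_i\Lambda_z(\tau_i)=E_z$. The event in the lemma thus implies that $E_o\geq c_o$ for some $o$.
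\end{proof}

The next lemma carries the main argument.

\begin{lemma}[Twice the covering time]\label{lem:key}
Fix $\eps\in(0,1]$, and let $K=K_n\in(0,n)$ be such that $q(K)$ is bounded away from zero. Then
\[
\Pr[\WD>(2+\eps)K]\leq1-q(K)+o(1).
\]
If $q(K/4)$ is bounded away from zero, the error term can be taken to be $o(1/n)$.
\end{lemma}

\begin{proof}
We may assume that $(2+\eps)K<n$ and, by passing to subsequences, that $K/n\to\lambda\geq0$. Fix $0<\gamma\leq\eps^2/1000$ with $1/\gamma$ an integer. Fix $0<\eta\leq\gamma/20$, with $\eta<\eps\lambda/5$ if $\lambda>0$. Put
\[
\delta=\eta^{1+3/\gamma}/4,\qquad h=\gamma K,\qquad o^*=\lceil\eta n\rceil,\qquad\theta=g_{o^*}(K).
\]

\medskip\noindent\emph{Step 1: Preliminary bounds.}
By Lemma~\ref{lem:clock}(b), $q(K)\leq\exp(-\eta n\,e^{-n\Lambda_{o^*}(K)})$, so $n\Lambda_{o^*}(K)\geq\ln n-O(1)$. It follows that $K\geq(1-\eta)n\,p_{o^*}(K)\geq(1-\eta-o(1))\ln n$. Hence
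\begin{equation}\label{eq:theta}
K\geq\theta K\geq(1-2\eta)\ln n.
\end{equation}
If $q(K/4)$ is bounded away from zero, the same argument at $K/4$ and the monotonicity of $g_{o^*}$ give $\theta K\geq3\ln n$.

Let $c_o=\min\{n\Lambda_o(K),3\ln n\}$, and let $\mathcal{E}$ be the event that $\sum_i\Lambda_o(\tau_i)\geq c_o$ for every $o$. By Lemma~\ref{lem:exposure},
\[
\Pr[\mathcal{E}]\leq1-q(K)+n^{-2}.
\]
It remains to show that $\WD>(2+\eps)K$ implies $\mathcal{E}$, outside events whose probabilities fit in the error term.

\medskip\noindent\emph{Step 2: Misfortune spreads.}
Let $m(y)$ be the number of objects with $p_o(y)\leq1-\eta$. These are the objects $1,\ldots,m(y)$, and $m(y)\geq n-y/(1-\eta)$. We claim that, with probability $1-o(1/n)$, the following holds for every multiple $y$ of $h$ with $K\leq y\leq(2+\eps)K-3h$:
\begin{equation}\label{eq:spread}
\begin{minipage}{0.82\textwidth}
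if at least $\delta n$ agents have assigned rank greater than $y+3h$, then at least $m(y+h)-3\eta n$ agents have $\tau_i>y$.
\end{minipage}
\end{equation}

Call agent $i$ \emph{regular} if $|Z_i(x)-x|\leq h/2$ for each of the boundedly many multiples $x$ of $h$ in $[K,(2+\eps)K]$. By Chebyshev's inequality, an agent is irregular with probability $O(1/K)=o(1)$. Agents are independent, so with probability $1-e^{-\Omega(n)}$ at most $\delta n/2$ of them are irregular.

Fix $y$. By Lemma~\ref{lem:clock}(b,c), an object $o$ with $o^*\leq o\leq m(y+h)$ arrives for a given agent in $(y+h,y+2h]$ with probability at least
\[
\eta\bigl(1-e^{-\theta h/n}\bigr)\geq\frac{\eta\gamma\ln n}{4n}.
\]
So the probability that some $\delta n/2$ agents and some $\eta n$ such objects have no arrival between them in this interval is at most $4^n\exp(-\delta\eta^2\gamma\,n\ln n/8)=o(1/n)$.

Exclude these events, and assume the hypothesis of \eqref{eq:spread}. At least $\delta n/2$ regular agents have assigned rank greater than $y+3h$. At least $m(y+h)-2\eta n$ objects arrive in $(y+h,y+2h]$ for one of them, and so occupy a position in $(y+h/2,\,y+5h/2]$ in her list. By \eqref{eq:basic}, the holders of these objects have assigned rank greater than $y+h/2$. Every regular holder $i$ therefore has $\tau_i>y$. This proves the claim, and we assume \eqref{eq:spread} from now on.

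\medskip\noindent\emph{Step 3: The case $\lambda>0$.}
Suppose that $\WD>(2+\eps)K$. Applying \eqref{eq:basic} to the worst-off agent shows that at least $\eps K/2-1\geq\delta n$ agents have assigned rank greater than $(2+\eps/2)K$. Put $y_j=K+jh$ and $m_j=m(y_j)$, and let $J$ be the largest integer with $y_J+3h\leq(2+\eps/2)K$. Then $Jh\geq(1+\eps/2)K-4h$ and $J\leq2/\gamma$. For $j\leq J+1$ we have $y_j\leq(1-\eps/6)n$, and hence $m_j\geq\eps n/10$. By \eqref{eq:spread}, at least $m_{j+1}-3\eta n$ agents have $\tau_i>y_j$, for $1\leq j\leq J$.

Let $d_j=\sum_{o>m_{j-1}}(p_o(y_j)-p_o(y_{j-1}))\in[0,h]$. An object contributes to these sums only after $p_o$ exceeds $1-\eta$, so $\sum_jd_j\leq\eta n$. Lemma~\ref{lem:clock}(d) gives, for every object $o$,
\[
\Lambda_o(y_j)\geq\Lambda_o(y_{j-1})+g_o(K)\,\frac{h-d_j}{m_{j-1}}.
\]
Since $\sum_{j=1}^J(m_{j-1}-m_{j+1})\leq2n$, we obtain
\begin{align*}
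\sum_i\Lambda_o(\tau_i)&\geq g_o(K)\sum_{j=1}^J(h-d_j)\,\frac{m_{j+1}-3\eta n}{m_{j-1}}\\
&\geq g_o(K)\Bigl(Jh-\eta n-\frac{10h}{\eps}(2+3\eta J)\Bigr)\geq g_o(K)K.
\end{align*}
The last inequality uses $3\eta J\leq1$, $\eta n\leq\eps K/4$, and $4h+30h/\eps\leq\eps K/4$. Finally, $g_o(K)K=\min\{n\Lambda_o(K),K\}\geq c_o$, because $K\geq3\ln n$ when $\lambda>0$. So $\mathcal{E}$ holds, which settles this case.

\medskip\noindent\emph{Step 4: When $\lambda=0$, few agents go much beyond $K$.}
From now on $K=o(n)$. Let $\ell=\lceil(1+10\gamma)K\rceil$, so that $2\ell\leq(2+\eps)K$. Suppose that at least $\delta n$ agents have assigned rank greater than $\ell$. By \eqref{eq:spread} with $y=K+h$, at least $(1-4\eta)n$ agents have $\tau_i>K+h$. By \eqref{eq:theta}, $g_o(K)K\geq c_o/4$. Lemma~\ref{lem:clock}(c) then gives, for every $o$,
\[
\sum_i\Lambda_o(\tau_i)\geq(1-4\eta)\bigl(n\Lambda_o(K)+\gamma g_o(K)K\bigr)\geq(1-\gamma/5)(1+\gamma/4)c_o\geq c_o.
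\]
Thus, unless $\mathcal{E}$ holds, fewer than $\delta n$ agents have assigned rank greater than $\ell$.

\medskip\noindent\emph{Step 5: Every list has many uniformly drawn entries in positions $\ell+1,\ldots,2\ell$.}
Let $M=\{o^*,\ldots,n-o^*\}$. When an object $o\in M$ arrives for an agent at time $y$, \emph{mark} the arrival with probability $\Lambda_{o^*}'(y)/\Lambda_o'(y)$, independently of the other arrivals. This ratio is at most one by Lemma~\ref{lem:clock}(b). Marks have no effect on the procedure. As in \eqref{eq:next}, the probability that a remaining object $o\in M$ comes next and is marked equals $\int S\,d\Lambda_{o^*}$, which does not depend on $o$. Hence, given the past and given that the next arrival is marked, its object is uniform over the agent's remaining objects in $M$.

For $0\leq a<b$ and $K\leq b\leq20K$, Lemma~\ref{lem:clock}(a,c) shows that an agent's expected number of marks in $(a,b]$ is
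\begin{equation}\label{eq:marks}
\int_a^b\sum_{o\in M}(1-p_o)\,d\Lambda_{o^*}\geq\frac{|M|-b}{n}\,\theta(b-a)\geq(1-3\eta)\theta(b-a).
\end{equation}

Let $s=\lfloor\gamma\ln n/\ln(1/\eta)\rfloor$, so that $\eta^{-s}\leq n^\gamma$. Call an agent \emph{unlucky} if at most $s$ of her positions $\ell+1,\ldots,2\ell$ are marked. We claim that a given agent is unlucky with probability
\begin{equation}\label{eq:unlucky}
O\bigl(n^\gamma e^{-(1+3\gamma)\theta K}\bigr).
\end{equation}
We use the following form of the Chernoff bound. Give each of her arrivals a positive weight that depends only on its time and mark, equal to $1$ unless stated otherwise. Let $D$ be the expected sum, over her arrivals, of the weight minus one. By independence across objects, the product of the weights has expectation at most $e^D$, so it is at least $x$ with probability at most $e^D/x$.

Let $\varphi=(1-\eta)(1-3\eta)\theta$, and note that $\varphi\leq1$ and $(1+4\gamma)\varphi\geq(1+3\gamma)\theta$. Let $\sigma$ and $\sigma'$ be the times of her $\ell$th and $2\ell$th arrivals. There are three cases.

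First, if $\sigma'>20K$, then $Z_i(20K)<3K$, which has probability at most $e^{-7K}$.

Second, suppose that $K<\sigma'\leq20K$. Fix multiples $a,b$ of $h$, and consider the event that $a<\sigma\leq a+h$ and $b-h<\sigma'\leq b$. There are boundedly many relevant pairs, and each has $b-h\geq K$. Give every arrival in $(a,b]$ the weight $e^\varphi$, multiplied by $\eta$ if it is marked and lies in $(a+h,b-h]$. On the event considered, an unlucky agent's product is at least $e^{\varphi\ell}\eta^s$. By \eqref{eq:marks} and $e^\varphi-1\leq\varphi e^\varphi$,
\[
D\leq(e^\varphi-1)(b-a)-\varphi e^\varphi(b-a-2h)\leq6\varphi h.
\]
So the probability that this event occurs and she is unlucky is at most $n^\gamma e^{-\varphi(\ell-6h)}\leq n^\gamma e^{-(1+4\gamma)\varphi K}$.

Third, suppose that $\sigma'\leq K$. Fix a multiple $a\leq K$ of $h$, and consider the event that $a-h<\sigma\leq a$. Give weight $2$ to the arrivals in $(0,a-h]$. Give weight $2e^\varphi$ to all arrivals in $(a-h,a]$ and to the unmarked arrivals in $(a,K]$. An unlucky agent's product is now at least $2^\ell(2e^\varphi)^{\ell-s}$. Since $e^\varphi(1-\varphi)\leq1-\varphi^2/2$, we have $(2e^\varphi-1)(1-\varphi)\leq1+\varphi-\varphi^2\leq5/4$. By \eqref{eq:marks},
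\[
D\leq a+5h+(2e^\varphi-1)(1-\varphi)(K-a)\leq\tfrac54K+5h\leq2\ell\ln2.
\]
As $2e^\varphi\leq1/\eta$, the probability in this case is at most $n^\gamma e^{-\varphi\ell}$.

Summing over the cases proves \eqref{eq:unlucky}. By \eqref{eq:theta}, the probability that some agent is unlucky is $o(1)$. It is $o(1/n)$ if $\theta K\geq3\ln n$.

\medskip\noindent\emph{Step 6: Marked proposals beyond position $\ell$ rarely fail.}
Call a proposal \emph{late} if its position is greater than $\ell$, and call an object late once it has received a late proposal. Under Rawlsian claims, a late proposal can lose only to another late proposal. Run the procedure, revealing times and marks along with proposals. Stop it as soon as at least $\delta n$ objects are late or some agent has been rejected by her $2\ell$th choice.

Consider a step of the stopped run at which agent $i$ makes a late proposal, and condition on the past and on this proposal being marked. Its object $o$ is uniform over at least $|M|-2\ell\geq n/2$ objects, so it is already late with probability at most $2\delta$. If it is not, then $i$ is accepted, and she stays until another late proposal reaches $o$. Each subsequent late proposer has at least $o^*-\delta n-2\ell\geq\eta n/2$ untried objects that are not late and have labels above $o$. By \eqref{eq:next}, the conditional probability that she proposes to $o$ is at most $2/(\eta n)$ times the conditional probability that she makes a new object late. At most $\delta n$ further objects become late in the stopped run. So the expected number of further late proposals to $o$ is at most $2\delta/\eta$.

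Each marked late proposal is therefore rejected during the stopped run with conditional probability at most $2\delta+2\delta/\eta\leq\eta^{3/\gamma}$. An agent proposes again only after a rejection. Hence the probability that more than $s$ of her marked late proposals are rejected in the stopped run is at most $\eta^{3(s+1)/\gamma}\leq n^{-3}$. With probability at least $1-n^{-2}$, this happens to nobody.

\medskip\noindent\emph{Step 7: Conclusion when $\lambda=0$.}
Suppose that $\WD>(2+\eps)K\geq2\ell$ and that $\mathcal{E}$ fails. By \eqref{eq:basic}, every late object is finally held by an agent with assigned rank greater than $\ell$. By Step 4, fewer than $\delta n$ objects ever become late. So the run is stopped because some agent has been rejected by all of her first $2\ell$ choices. Either she is unlucky, or more than $s$ of her marked late proposals have been rejected. Steps 5 and 6 bound the probabilities of these two events as required.
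\end{proof}

We now deduce the theorem, for which we may assume that $\eps\leq1$.

\begin{proof}
For part (a), it suffices to consider integers $k$ with $(2+\eps)k<n$ and $\Pr[W^*\leq k]\geq\eps$. Let $K=(1+\eps/4)k$, so that $(2+\eps/4)K\leq(2+\eps)k$. Lemma~\ref{lem:bench} and Lemma~\ref{lem:key}, both with parameter $\eps/4$, give
\[
\Pr[\WD\leq(2+\eps)k]\geq q(K)-o(1)\geq\Pr[W^*\leq k]-o(1).
\]

For part (b), let $\bar k$ be the least integer with $\Pr[W^*\leq\bar k]\geq1/2$. Then $\E[W^*]\geq\bar k/2$, and $\bar k\geq(\ln n)/10$ by Lemma~\ref{lem:bench}. We first show that, for each fixed $A\geq90$,
\begin{equation}\label{eq:tail}
\int_{A\bar k}^\infty\Pr[\WD>x]\,dx\leq17\,(0.7)^{A/6}\,\bar k+o(1).
\end{equation}
Only $x\in(A\bar k,n)$ contribute. Take such an $x$, and put $K=x/3\geq30\bar k$. Lemma~\ref{lem:bench} gives $q(2\bar k)\geq1/2-o(1)$, and so $\sum_oe^{-n\Lambda_o(2\bar k)}\leq-\ln q(2\bar k)\leq0.7$. By Lemma~\ref{lem:clock}(c),
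\[
n\Lambda_o(K)\geq g_o(2\bar k)K=\min\Bigl\{\frac{K}{2\bar k}\,n\Lambda_o(2\bar k),\,K\Bigr\}.
\]
Therefore $1-q(K)\leq\sum_oe^{-n\Lambda_o(K)}\leq(0.7)^{K/(2\bar k)}+ne^{-K}$. Here $K\geq3\ln n$ and $q(K/4)\geq q(2\bar k)$. Lemma~\ref{lem:key} with $\eps=1$ thus gives $\Pr[\WD>x]\leq(0.7)^{x/(6\bar k)}+o(1/n)$. The error is uniform in $x$, because the lemma applies to every sequence of such values. Integrating proves \eqref{eq:tail}.

For any fixed $\eps'>0$, part (a) gives
\[
\int_0^{A\bar k}\Pr[\WD>x]\,dx\leq(2+\eps')\,\E[W^*]+\eps'A\bar k.
\]
Add \eqref{eq:tail}, and use $\bar k\leq2\,\E[W^*]$. Choosing first $A$ large and then $\eps'$ small proves part (b).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:sharp}}

The following familiar argument needs neither transitivity of $\kappa$ nor the existence of a fair allocation.

\begin{lemma}[Rejections are final]\label{lem:duel}
Let $\kappa$ be decisive. If object $o$ rejects agent $j$ in the proposal procedure, then no fair allocation gives $o$ to $j$.
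\end{lemma}

\begin{proof}
Let $\mu$ be fair, and consider the first step at which some agent $j$ is rejected by $\mu(j)$, say in favor of $i$. Agent $i$ has proposed to $\mu(j)$ and has not been rejected by $\mu(i)$, so she prefers $\mu(j)$ to $\mu(i)$. Her objection against $j$ is upheld, which contradicts the fairness of $\mu$.
\end{proof}

We turn to the theorem.

\begin{proof}
Write $L=\ln n$ and $s=\lceil L^3\rceil$. Call the $s$ objects of weight $1/s$ \emph{prized} and the others \emph{ordinary}.

We first bound $W^*$. The variables $e^{-u_{io}}$ are independent exponentials with rates $w_o$. Join $i$ to $o$ if $e^{-u_{io}}\leq(1+\eps/4)L^2$. Edges are independent, and each has probability at least $(1+\eps/4-o(1))L/n$. A random bipartite graph with $n$ vertices on each side and edge probability $c(\ln n)/n$, for fixed $c>1$, has a perfect matching with high probability \citep{erdos/renyi:64}, and so ours does too. An agent's neighbors form an initial segment of her list, of expected length at most $(1+\eps/4)L^2(1+1/L)$. By the Chernoff bound, with high probability all these segments have length at most $(1+\eps/2)L^2$. Hence $W^*\leq(1+\eps/2)L^2$ with high probability. In particular, the median $\bar k$ of $W^*$ is at most $2L^2$. Since $W^*\leq\WD$, the bound \eqref{eq:tail} gives
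\[
\E[W^*]\leq(1+\eps/2)L^2+o(A\bar k)+17\,(0.7)^{A/6}\,\bar k+o(1),
\]
which is at most $(1+\eps)L^2$ for a large fixed $A$.

Next, let $R=\lfloor(2-\eps)L^2\rfloor$. Run the proposal procedure for $\kappa$, and stop it if an agent is rejected by her $R$th choice. Let $G$ be the event that it finishes without being stopped. By Lemma~\ref{lem:duel}, $W^\kappa\leq R$ implies $G$, so it suffices to show that $\Pr[G]\to0$.

At each step, the proposer's untried objects have total weight at least $1-R/s$. Let $\beta=1/(L(1-R/s))=(1+o(1))/L$. Given the past, she proposes to any given ordinary object with probability at most $\beta/n$. So when $t$ ordinary objects are vacant, a proposal fills one of them with probability at most $t\beta/n$. We can therefore couple the run with independent geometric variables of means $n/(t\beta)$, for $t=1,\ldots,n-s$, so that on $G$ the total number $T$ of proposals is at least their sum. This sum has mean $(1+o(1))nL^2$ and standard deviation $O(nL)$. Outside an event of probability $o(1)$, the event $G$ thus implies $T\geq(1-\eps/4)nL^2$. With $r=\lfloor(1-\eps/2)L^2\rfloor$, it then implies that at least $(T-nr)/R\geq\eps n/8$ agents propose beyond position $r$.

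Now use a second coupling. Prepare $n$ independent strings, each made of $R-r$ independent Bernoulli$(\beta)$ bits, and give the $t$th string to the $t$th agent who proposes beyond position $r$. Each proposal goes to an ordinary object with conditional probability at most $\beta$. So we can generate the run in such a way that her proposal at position $r+j$ goes to an ordinary object only if the $j$th bit of her string is one. A string consists entirely of zeros with probability
\[
(1-\beta)^{R-r}\geq n^{-1+\eps/2-o(1)}.
\]
With high probability, more than $s$ of the first $\lceil\eps n/8\rceil$ strings are of this kind. On $G$, every agent who receives such a string ends up holding a prized object. There are only $s$ prized objects. Hence the event that $G$ holds and at least $\eps n/8$ agents go beyond position $r$ has probability $o(1)$. Together with the previous paragraph, this gives $\Pr[G]\to0$.
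\end{proof}

\subsection*{Proof of Theorem~\ref{thm:monotone}}

\begin{proof}
We may assume that $R$ is an integer in $[\ln n,\ln^2n]$. Larger values are trivial, and smaller ones follow from the case $R=\lceil\ln n\rceil$. Put $\alpha=(\ln n)/(3R)\leq1/3$.

Run deferred acceptance with the priorities induced by $\kappa$, and let an agent \emph{drop out} when she is rejected by her $R$th choice. The outcome does not depend on the order of proposals. Let $G$ be the event that nobody drops out, which is the event $W^\kappa\leq R$. Let $T_i$ be the number of proposals by agent $i$, and let $T=\sum_iT_i$.

Fix $i$, and let her propose only when nobody else can. The \emph{chance} of one of her proposals is the conditional probability, given the past, that it is accepted when made. Let $H_i$ be the event that, before anyone has dropped out, she is about to make a proposal whose chance is at most $\alpha$.

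Consider the first such moment. All other agents hold objects, and at most $\alpha n$ of her untried objects would accept her at her current position. Her rejected proposals change no holder. By monotonicity, an object that would reject her at her current position would also reject her at a later one. So she is rejected by all her remaining choices up to position $R$ with conditional probability at least
\[
\Bigl(1-\frac{\alpha n}{n-R}\Bigr)^R\geq e^{-3\alpha R/2}=n^{-1/2}.
\]
In that case the run ends, and $i$ is the only agent who drops out. The events that $i$ is the only dropout do not depend on the order of proposals, and they are disjoint for different $i$. Hence
\begin{equation}\label{eq:disjoint}
\sum_i\Pr[H_i]\leq\sqrt n.
\end{equation}

Whenever $i$ proposes before any dropout, exactly one object $z$ is vacant, and nobody has tried it. Suppose that she is accepted by some $o\neq z$. Each subsequent proposal by another agent is at least as likely to go to $z$ as to $o$, and a proposal to $z$ before any dropout ends the run. So she is displaced before any dropout with conditional probability at most $1/2$. The expected number of her proposals that are accepted before any dropout is therefore at most $2$. It follows that the expected number of her proposals that are made before any dropout and have chance greater than $\alpha$ is at most $2/\alpha$. On $G\setminus H_i$, all of her proposals are of this kind. Using \eqref{eq:disjoint},
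\begin{equation}\label{eq:total}
\E[T\mathbf{1}_G]\leq\sum_i\Bigl(\frac2\alpha+R\Pr[H_i]\Bigr)\leq\frac{6nR}{\ln n}+R\sqrt n.
\end{equation}

On the other hand, when $t$ objects are vacant, a proposal fills one of them with conditional probability at most $t/(n-R)$. Under a suitable coupling, $T$ is therefore bounded below on $G$ by a sum of independent geometric variables with means $(n-R)/t$, for $t=1,\ldots,n-R$. This sum has mean $(1+o(1))n\ln n$ and standard deviation $O(n)$. Thus $\E[T\mathbf{1}_G]\geq(\Pr[G]-o(1))\cdot0.9\,n\ln n$. Comparing with \eqref{eq:total} gives $\Pr[G]\leq7R/\ln^2n+o(1)$.
\end{proof}

\end{document}
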